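\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ovv}{{\overline v}}
\DeclareMathOperator{\argmin}{argmin}

\title{On the Existence of Continuous Solutions in Adversarial Classification: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Carlier and Sylvestre: in binary classification against an adversary who pays a continuous transport cost, some optimal classifier is continuous. We give a short proof based on one observation. After a shift of the origin, replacing the positive and negative parts of a classifier by their Lipschitz envelopes does not increase the adversarial risk. The proof needs neither potentials nor inverses of the losses. It also shows that Lipschitz costs yield a Lipschitz optimal classifier for all the losses allowed by the theorem.
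\end{abstract}

\medskip

\textbf{MS Classification:} 49K35, 91A05, 49Q22.

\section{Introduction}

An accurate classifier can often be misled by very small changes of its input \cite{Szegedy}. Adversarial training \cite{Madry} responds by minimizing the risk under the worst perturbation of the data, which turns learning into a zero-sum game \cite{Meunier}. The first questions about such a game are whether an optimal classifier exists and how regular it can be taken.

\smallskip

The answers depend on what the adversary may do. When each point can be moved freely within a ball, Borel minimizers were obtained by Frank and Niles-Weed \cite{FNW} for binary surrogate losses, and by Garc\'ia Trillos, Jacobs and Kim \cite{GJK} for the multiclass $0$-$1$ loss. When each move has a continuous cost, Carlier and Sylvestre \cite[Theorem 4.3]{CS} proved that there is a \emph{continuous} minimizer for convex, monotone and unbounded losses. Theirs is the only proof of this theorem that we know. It associates two sequences of potentials with a minimizing sequence, extracts their limits, and takes a second $c$-transform of each. A classifier must then be rebuilt from these limits. This is done by constructing truncated generalized inverses of the two losses, checking their continuity, and passing to the limit in a two-sided bound. The later multiclass work \cite{GG} also goes from potentials to classifiers. Given an optimal family of potentials, it recovers a classifier from their $c$-transforms by a pointwise min-max problem, and notes that the result is Lipschitz for the cross-entropy loss and a metric cost.

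\smallskip

The purpose of this note is to remove both the passage to potentials and the way back. We regularize the classifier $h=h_+-h_-$ itself, by the formula
\[\widetilde h=E(h_+)-E(h_-),\]
where $Ef$ is the smallest majorant of $f$ that is $1$-Lipschitz for a pseudometric built from the costs. With a suitable choice of the origin, $\widetilde h$ is at least as good as $h$, and the Arzel\`a--Ascoli theorem applies directly to the classifiers. Two ingredients are classical. The operator $E$ is the Pasch--Hausdorff envelope, which underlies McShane's extension formula \cite{McShane}. It appears in distributionally robust optimization \cite{Shafiee}, and in \cite{CS} as a way to approximate semicontinuous functions. Improving an optimizing sequence into an equicontinuous one is the usual way to find Kantorovich potentials \cite[Chapter 1]{Santambrogio}. Our contribution is to apply $E$ to the two parts of $h$ separately, so that each loss is only required to be steep on a half-line, where convexity makes it so.

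\smallskip

Section \ref{sec-setting} describes the problem. The inequality on envelopes is proved in section \ref{sec-env}. In section \ref{sec-att} we deduce the theorem and then, as complements, the existence of Lipschitz solutions and of a Nash equilibrium. Section \ref{sec-concl} concludes. No result of \cite{CS} is used in the proofs.

\section{Setting and Assumptions}\label{sec-setting}

The data with label $i\in\{-1,1\}$ follow a Borel probability measure $\mu_i$ on a space $X$. A classifier is a function $h\in C(X)$, and its loss at a point $z$ with label $i$ is $l_i(h(z))$. The adversary can present $z$ in place of a true point $x$ with label $i$ by paying $c_i(x,z)$. Our hypotheses are those of \cite[Theorem 4.3]{CS}.

\begin{assumption}\label{ass}
Throughout this note:
\begin{itemize}
\item $(X,d)$ is a compact metric space,
\item $l_1,l_{-1}:\R\to\R_+$ are convex, $l_1$ is nonincreasing, $l_{-1}$ is nondecreasing, and $l_1(-t)$ and $l_{-1}(t)$ tend to $+\infty$ as $t\to+\infty$,
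\item $c_1,c_{-1}:X\times X\to\R_+$ are continuous and vanish on the diagonal.
\end{itemize}
\end{assumption}

The adversarial risk of $h$ is $T(h):=T_1(h)+T_{-1}(h)$, where
\[T_i(h):=\int_X\max_{z\in X}\{l_i(h(z))-c_i(x,z)\}\,\mathrm{d}\mu_i(x),\]
and the classifier's problem is
\begin{equation}\label{pb}
\ovv:=\inf_{h\in C(X)}T(h).
\end{equation}
For the pointwise order, $T_1$ is nonincreasing and $T_{-1}$ is nondecreasing. Both are continuous on $C(X)$, because $|T_i(h)-T_i(k)|\leq\|l_i\circ h-l_i\circ k\|_\infty$. Taking first $z=x$ and then a fixed $z$ in the maximum, we also get
\begin{equation}\label{bounds}
T_i(h)\geq\inf l_i\geq0,\qquad \max_X\,l_i\circ h\leq T(h)+C,
\end{equation}
where $C:=\max_i\|c_i\|_\infty$.

\section{Envelopes of a Classifier}\label{sec-env}

Let $\rho$ be a continuous pseudometric on $X$. For $f\in C(X)$, set
\[Ef(z):=\max_{y\in X}\{f(y)-\rho(y,z)\}.\]
Since $\rho$ is nonnegative, vanishes on the diagonal and satisfies the triangle inequality,
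\begin{equation}\label{env}
f\leq Ef\leq\max_X f,\qquad |Ef(y)-Ef(z)|\leq\rho(y,z).
\end{equation}
We write $h_\pm:=\max(\pm h,0)$. Given $\kappa>0$, we say that condition $(H_i)$ holds if
\begin{equation}\tag{$H_i$}
\begin{aligned}
l_i(-it)-l_i(-is)&\geq\kappa(t-s) &&\text{for } 0\leq s\leq t,\\
|c_i(x,y)-c_i(x,z)|&\leq\kappa\rho(y,z) &&\text{for } x,y,z\in X.
\end{aligned}
\end{equation}
The first line says that $l_i$ grows at rate at least $\kappa$ along the half-line where the score has the wrong sign. The next lemma raises the positive part of $h$ without helping the adversary: any point where $h$ has been raised is no more profitable than a point $y$ already was.

\begin{lem}\label{lem}
Let $h\in C(X)$.
\begin{itemize}
\item If $(H_{-1})$ holds, then $T_{-1}(E(h_+)-h_-)\leq T_{-1}(h)$.
\item If $(H_1)$ holds, then $T_1(h_+-E(h_-))\leq T_1(h)$.
\end{itemize}
\end{lem}

\begin{proof}
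The second statement is the first one applied to $-h$, with loss $t\mapsto l_1(-t)$, cost $c_1$ and measure $\mu_1$. For the first, write $l:=l_{-1}$, $c:=c_{-1}$ and $k:=E(h_+)-h_-$. Given $x,z\in X$, it suffices to find $y\in X$ with
\[l(k(z))-c(x,z)\leq l(h(y))-c(x,y).\]
Let $s:=E(h_+)(z)\geq h_+(z)\geq0$. If $s=0$, then $k(z)=h(z)$ and we take $y=z$. If $s>0$, take $y$ attaining the maximum which defines $s$. Then $h_+(y)=s+\rho(y,z)$ is positive, so it equals $h(y)$. Since $k(z)\leq s$, the monotonicity of $l$ and $(H_{-1})$ give
\[l(k(z))\leq l(s)\leq l(h(y))-\kappa\rho(y,z)\leq l(h(y))-c(x,y)+c(x,z).\qedhere\]
\end{proof}

\section{Attainment and Equilibrium Results}\label{sec-att}

\subsection{Existence of Continuous Optimal Classifiers}

The existence statement below is \cite[Theorem 4.3]{CS}. The estimate \eqref{modulus} is a by-product of the present proof.

\begin{thm}\label{main}
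Under assumption \ref{ass}, problem \eqref{pb} has a solution $h^*\in C(X)$. It can be chosen so that
\begin{equation}\label{modulus}
|h^*(y)-h^*(z)|\leq K\max_{i=\pm1}\max_{x\in X}|c_i(x,y)-c_i(x,z)|,\qquad y,z\in X,
\end{equation}
where $K$ depends only on the losses.
\end{thm}

\begin{proof}
If some $t\in\R$ minimizes both losses, the constant classifier $t$ has risk $l_1(t)+l_{-1}(t)$ and is optimal by \eqref{bounds}. Otherwise $\argmin l_1$ and $\argmin l_{-1}$ are disjoint closed proper subsets of $\R$, so by connectedness some $a\in\R$ belongs to neither. Replacing $l_i$ by $l_i(a+\cdot)$ and $h$ by $h-a$, we may assume $a=0$. Choose subgradients $p_i\in\partial l_i(0)$. They are nonzero, so $p_1<0<p_{-1}$ by monotonicity. By convexity, $(H_1)$ and $(H_{-1})$ then hold with
\[\kappa:=\min(-p_1,p_{-1}),\qquad \rho(y,z):=\frac1\kappa\max_{i=\pm1}\max_{x\in X}|c_i(x,y)-c_i(x,z)|.\]
The pseudometric $\rho$ is continuous because the costs are uniformly continuous.

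\smallskip

For $h\in C(X)$, set $\widetilde h:=E(h_+)-E(h_-)$. By \eqref{env},
\[h_+-E(h_-)\leq\widetilde h\leq E(h_+)-h_-,\]
so Lemma \ref{lem} and the monotonicity of $T_1$ and $T_{-1}$ give $T(\widetilde h)\leq T(h)$. Taking $s=0$ in $(H_{\pm1})$ shows that $\kappa|t|\leq\max_i l_i(t)$ for all $t\in\R$. Hence, by \eqref{env} and \eqref{bounds},
\[|\widetilde h(y)-\widetilde h(z)|\leq2\rho(y,z),\qquad \|\widetilde h\|_\infty\leq\|h\|_\infty\leq\frac{T(h)+C}{\kappa}.\]
Thus, if $(h_n)$ is a minimizing sequence, $(\widetilde h_n)$ is a bounded and equicontinuous minimizing sequence. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. Its limit $h^*$ solves \eqref{pb}, since $T$ is continuous, and satisfies \eqref{modulus} with $K=2/\kappa$.
\end{proof}

\subsection{Lipschitz Solutions}

In the next statement, case (b) recovers \cite[Proposition 4.4]{CS}, while case (a) puts no further condition on the losses. We call a cost $c$ \emph{$L$-Lipschitz in $z$} if $|c(x,y)-c(x,z)|\leq Ld(y,z)$ for all $x,y,z\in X$.

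\begin{prop}\label{lip}
Under assumption \ref{ass}, problem \eqref{pb} has a Lipschitz solution in each of the following cases:
\begin{itemize}
\item[(a)] both costs are $L$-Lipschitz in $z$,
\item[(b)] for one label $i$, $c_i$ is $L$-Lipschitz in $z$, and $l_i$ is strictly monotone or is the hinge loss $t\mapsto(1-it)_+$.
\end{itemize}
\end{prop}

\begin{proof}
Case (a) follows from \eqref{modulus}. In case (b) we may assume $i=-1$ by symmetry. Let $h$ solve \eqref{pb}. If $l_{-1}$ is strictly increasing, set $a:=\min h$. If it is the hinge loss, set $a:=-1$ and replace $h$ by $\max(h,-1)$, which preserves $T_{-1}$ and does not increase $T_1$. In both situations $h\geq a$, and the right derivative $\kappa$ of $l_{-1}$ at $a$ is positive. Translate so that $a=0$. Then $h=h_+$, and $(H_{-1})$ holds with $\rho:=Ld/\kappa$. Lemma \ref{lem} gives $T_{-1}(Eh)\leq T_{-1}(h)$, and $Eh\geq h$ gives $T_1(Eh)\leq T_1(h)$. So the Lipschitz function $Eh$ is a solution.
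\end{proof}

\begin{rem}
For the squared hinge losses $l_i(t)=(1-it)_+^2$, the inverses used in \cite{CS} are only $\frac12$-H\"older \cite[Remark 4.5]{CS}, and the Lipschitz result of that paper does not apply. In the proof of Theorem \ref{main} we can take $a=0$ and $\kappa=2$. Costs that are $L$-Lipschitz in $z$ therefore give an $L$-Lipschitz solution.
\end{rem}

\subsection{Consequences for the Game}

Let $\Delta$ be the set of pairs $\gamma=(\gamma_1,\gamma_{-1})$ of probability measures on $X\times X$ such that $\gamma_i$ has first marginal $\mu_i$. In the game of \cite{CS}, the classifier chooses $h\in C(X)$, the adversary chooses $\gamma\in\Delta$, and the latter receives
\[J(h,\gamma):=\sum_{i=\pm1}\int_{X\times X}[l_i(h(z))-c_i(x,z)]\,\mathrm{d}\gamma_i(x,z).\]
An equilibrium is obtained in \cite{CS} by combining the existence theorem with Fenchel--Rockafellar duality. For completeness we derive it from the following form of the Hahn--Banach theorem, due to Mazur and Orlicz \cite{MO} (see also \cite[Section 1]{Simons}): \emph{if $P$ is a real-valued sublinear functional on a real vector space $V$ and $D\subset V$ is nonempty and convex, there is a linear functional $\Lambda\leq P$ on $V$ with $\inf_D\Lambda=\inf_DP$.}

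\begin{coro}
Under assumption \ref{ass}, let $h^*$ solve \eqref{pb}. There is $\gamma^*\in\Delta$ such that
\[J(h^*,\gamma)\leq\ovv\leq J(h,\gamma^*)\qquad\text{for all }h\in C(X),\ \gamma\in\Delta.\]
Hence the game has value $\ovv$, and $(h^*,\gamma^*)$ is a Nash equilibrium.
\end{coro}

\begin{proof}
Bounding each integrand by its maximum in $z$ gives $J(h^*,\gamma)\leq T(h^*)=\ovv$. For the other inequality, consider on $V:=C(X\times X)^2$ the sublinear and nondecreasing functional
\[P(f_1,f_{-1}):=\sum_{i=\pm1}\int_X\max_{z\in X}f_i(x,z)\,\mathrm{d}\mu_i(x).\]
For $h\in C(X)$ define $f^h\in V$ by $f^h_i(x,z):=l_i(h(z))-c_i(x,z)$, and let $D$ be the set of $f\in V$ such that $f\geq f^h$ for some $h$. This set is convex because the losses are, and $\inf_DP=\ovv$. Take $\Lambda\leq P$ linear with $\inf_D\Lambda=\ovv$.

If $f\leq0$ then $\Lambda(f)\leq P(f)\leq0$. By the Riesz representation theorem, $\Lambda$ is therefore given by a pair $\gamma^*$ of nonnegative measures. If $f$ depends only on $x$, the inequalities $\Lambda(\pm f)\leq P(\pm f)$ give $\Lambda(f)=\sum_i\int_X f_i\,\mathrm{d}\mu_i$, so $\gamma^*\in\Delta$. Finally, $J(h,\gamma^*)=\Lambda(f^h)\geq\ovv$ for every $h\in C(X)$.
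\end{proof}

\section{Conclusions}\label{sec-concl}

The existence of a continuous optimal classifier follows from the inequality $T(E(h_+)-E(h_-))\leq T(h)$ and one application of the Arzel\`a--Ascoli theorem. Since no loss is inverted, the way a loss flattens near its infimum does not affect the modulus of continuity of the solution. The map $h\mapsto\widetilde h$ is also independent of $\mu_1$ and $\mu_{-1}$, so one regularization serves for all data distributions.

\smallskip

The splitting into positive and negative parts relies on the order of $\R$. It would be interesting to know whether a similarly direct regularization exists for vector-valued classifiers and the general multiclass losses of \cite{GG}.

\end{document}
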